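\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\st}{\mathit{start}}
\newcommand{\en}{\mathit{end}}

\title{A Tight $1/2$-Approximation for Fair Course Allocation\\ with Binary Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A department with oversubscribed courses wants to fill its seats without leaving some students with almost nothing. We study this problem in the model of Biswas, Ke, Khuller and Liu, in which courses are time intervals worth one credit each, students have binary utilities and arbitrary credit caps, and no student may take overlapping courses. They gave a $1/2$-approximation for total utility. By a separate algorithm, they gave a max-min guarantee that degrades with the ratio of the longest to the shortest course duration.

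We give a deterministic polynomial-time algorithm that, for arbitrary durations, finds a \emph{single} allocation with the following property: for \emph{every} $k$, the $k$ worst-off students receive in total at least half of what the $k$ worst-off students receive in any other allocation. This allocation is therefore a $1/2$-approximation for total utility, for max-min utility and for Nash welfare at the same time. The factor $1/2$ in this theorem is optimal unless $\mathrm{P}=\mathrm{NP}$. Indeed, we show that any better factor for the max-min objective alone is NP-hard, even when all durations are equal and all caps are $2$. Finally, the same guarantee is always compatible with envy-freeness up to any good and with no envy of the unassigned courses. An allocation with all of these properties can be found in polynomial time when the caps are bounded by a constant.
\end{abstract}

\section{Introduction}

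When demand for courses exceeds supply, an assignment of seats can be judged in several ways. The department may count the filled seats. It may look at the student who received the fewest courses, which is the max-min or Santa Claus objective. It may also care about a quantity in between, such as the number of courses given to the worst-off tenth of the students. An assignment that does well on one of these measures can do badly on another. Filling many seats may leave some students with nothing, while the max-min objective says nothing at all once a single student cannot be served.

If students only approve or reject courses and no two courses overlap, a flow computation optimizes all of these measures at once. Time conflicts destroy this structure. A long course may overlap two disjoint short ones, so the feasible schedules of a student no longer form a matroid. Biswas, Ke, Khuller and Liu~\cite{BKKL} formalized the resulting problem as Course Allocation Under Time Conflicts (CAUTC). For binary utilities they gave three different algorithms. The first is a $1/2$-approximation for total utility \cite[Theorem~15]{BKKL}. The second is envy-free up to one course \cite[Theorem~18]{BKKL}. The third approximates the max-min objective within a factor depending on the ratio $\rho$ between the longest and the shortest duration \cite[Theorem~19]{BKKL}.

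We show that the factor $1/2$ extends from total utility to all of the measures above, that one allocation attains it for all of them together, and that no assumption on durations is needed. For the max-min objective, this determines the best polynomial-time approximation factor exactly, assuming $\mathrm{P}\ne\mathrm{NP}$.

\subsection{Related Work}

Bez\'akov\'a and Dani~\cite{BD} showed that max-min allocation with additive utilities is NP-hard to approximate beyond $1/2$. Their bound needs non-binary utilities, since the binary problem without conflicts is polynomial-time solvable. Bansal and Sviridenko~\cite{BS} introduced the configuration LP for the Santa Claus problem. For its restricted version, Feige~\cite{Feige08} and Asadpour, Feige and Saberi~\cite{AFS} bounded the integrality gap by a constant, and Haeupler, Saha and Srinivasan~\cite{HSS} made Feige's argument algorithmic. That argument handles arbitrary bundles of equal size, so it also applies to the max-min objective in our setting, with a large unspecified constant. For total utility alone, Feige's rounding for XOS valuations~\cite{Feige09} gives the factor $1-1/e$, because demand queries in CAUTC can be answered by dynamic programming. This is better than $1/2$ for that one objective, and we do not improve on it. It carries no guarantee for the worst-off students.

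Our guarantee is an approximate form of Lorenz domination. Its use for simultaneous optimization was developed by Goel and Meyerson~\cite{GM} under the name approximate majorization. Babaioff, Ezra and Feige~\cite{BEF} compute exactly Lorenz dominating allocations for matroid rank valuations. This covers course allocation when the conflict relation is transitive~\cite{VZ,BCNZ}, but not for general intervals. Our valuations belong to the wider class of binary XOS valuations. For this class, Barman and Verma~\cite{BV} find one allocation with factor $1/288$ for Nash welfare and $1/(3+2\sqrt2)$ for total utility.

Conflict constraints have also been studied with other aims. Chiarelli et al.~\cite{CKM} study the complexity of exact max-min allocation on special classes of conflict graphs. Li, Li and Zhang~\cite{LLZ} treat maximin shares and envy in interval scheduling. Equbal et al.~\cite{EGI} study maximal allocations that are envy-free up to one good (EF1). Borst, Shahkarami and Vaish~\cite{BSV} combine EF1 with $2/3$ of the optimal total utility when utilities are uniform and there are no caps.

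Several ingredients of our proofs are known. The linear program is the usual relaxation for interval selection, as in~\cite{BGNS}. Grouping fractional mass into unit slots and matching slots to items is due to Shmoys and Tardos~\cite{ST}. Cutting the time line and discarding the intervals that cross a cut appears in Chuzhoy, Ostrovsky and Rabani~\cite{COR}. In Section~\ref{sec:envy} we bound envy toward the union of all larger bundles, as in~\cite{BV}, and we use a lexicographic potential, as in~\cite{AFS}.

\subsection{Summary of Contributions}

All results assume binary utilities and, except for Corollary~\ref{cor:credits}, unit credits. Table~\ref{tab:overview} compares them with~\cite{BKKL}.

\begin{itemize}
\item We compute in deterministic polynomial time one allocation that is a $1/2$-approximation, for every $k$, to the total utility of the $k$ worst-off students (Theorem~\ref{thm:main}). Caps and durations are arbitrary. The allocation is consequently a $1/2$-approximation for every $p$-mean of the utilities with $-\infty\le p\le 1$. The guarantee extends to course credits that differ by a factor of at most $3/2$.
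\item Any factor above $1/2$ is NP-hard for the max-min objective, even with equal durations and caps $2$. The same holds for the total utility of the worst-off $\beta$ fraction of the students, for each fixed rational $\beta\in(0,1)$ (Theorem~\ref{thm:hard}).
\item There is always an allocation that has the guarantee of Theorem~\ref{thm:main} and also satisfies the envy conditions EFX and EF1-CC of~\cite{BKKL}. It can be computed in polynomial time when the largest cap is constant (Theorem~\ref{thm:envy}).
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Objective & \cite{BKKL}, separate algorithms & Theorem~\ref{thm:main}, one allocation\\
\midrule
Total utility & $1/2$ & $1/2$\\
Max-min utility & depends on $\rho$ & $1/2$, tight\\
Worst-off $\beta$ fraction, $0<\beta<1$ & -- & $1/2$, tight\\
Nash welfare, other $p$-means & -- & $1/2$\\
\bottomrule
\end{tabular}
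\caption{Guarantees for binary utilities and unit credits. Tightness assumes $\mathrm{P}\ne\mathrm{NP}$.}
\label{tab:overview}
\end{table}

The difficulty lies in avoiding two successive losses. Rounding a fractional solution already costs a factor $1/2$, so we cannot afford to first compromise between the objectives. We instead solve one linear program for each utility level, and round it so that \emph{no student receives fewer courses than in the previous step}. The new ingredient is a process in which students gradually give back shares of their previous courses. It protects the previous allocation at no further cost in the approximation factor.

\section{Preliminaries}

\subsection{Course Allocation Model}

There is a set $\mathcal N$ of $n$ students and a set $\mathcal M$ of $m$ courses. As in~\cite{BKKL}, a course with several seats is replaced by one copy per seat. Course $j$ occupies the interval $I_j=(\st_j,\en_j]$, where $\st_j<\en_j$ are integers. A set of courses is \emph{conflict-free} if its intervals are pairwise disjoint. The $r$-th course of such a set is its $r$-th course in time order.

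Student $i$ has utility $1$ for each course in a set $D_i\subseteq\mathcal M$ of \emph{desired} courses, and utility $0$ for the others. Each course is worth one credit, and student $i$ has an integer credit cap $C_i\ge0$. We may assume $C_i\le m$, and we write $C=\max_i C_i$.

\begin{definition}[Allocation]
An \emph{allocation} $\cA=(A_1,\dots,A_n)$ consists of pairwise disjoint conflict-free sets $A_i\subseteq D_i$ with $|A_i|\le C_i$. A \emph{relaxed allocation} is defined in the same way, except that it only requires $|A_i|\le 2C_i$.
\end{definition}

Undesired courses contribute nothing, so requiring $A_i\subseteq D_i$ loses no generality. The utility of student $i$ is $|A_i|$. Our algorithms always output allocations, and relaxed allocations serve only as a stronger benchmark.

\subsection{Fairness Measures}

For $v\in\mathbb R^n$, let $L_k(v)$ be the sum of the $k$ smallest entries of $v$. Let $L_k(\cA)=L_k(|A_1|,\dots,|A_n|)$. Maximizing $L_n$ is the social welfare problem CAUTC-SW of~\cite{BKKL}, and maximizing $L_1$ is the max-min problem CAUTC-SC.

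\begin{definition}[Approximate Lorenz domination]
An allocation $\cA$ is \emph{$1/2$-Lorenz dominating} if $L_k(\cA)\ge\frac12L_k(\cO)$ for every $k\in\{1,\dots,n\}$ and every relaxed allocation $\cO$.
\end{definition}

In particular, the inequality holds for every ordinary allocation $\cO$. The next two notions are those of~\cite{BKKL}. In both, a student who has reached her cap envies no one.

\begin{definition}[EFX and EF1-CC]
An allocation is \emph{envy-free up to any good} (EFX) if $|D_i\cap(A_{i'}\setminus\{j\})|\le|A_i|$ for every $i$ with $|A_i|<C_i$, every $i'$ and every $j\in A_{i'}$. It is \emph{envy-free up to one good considering charity} (EF1-CC) if for every $i$ with $|A_i|<C_i$ we have $|D_i\cap A_{i'}|\le|A_i|+1$ for all $i'$, and every conflict-free set of unassigned courses in $D_i$ has size at most $|A_i|+1$.
\end{definition}

\section{Binary Utilities with Arbitrary Durations}

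We first state the hardness result. We then develop the rounding step and use it to prove the main theorem and the envy guarantee.

\subsection{Hardness of the Max-Min Objective}

\begin{theorem}\label{thm:hard}
Consider instances with binary utilities, unit credits, equal durations and all caps equal to $2$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm approximates CAUTC-SC on these instances within a factor greater than $1/2$. The same holds for maximizing $L_{\lceil\beta n\rceil}$, for each fixed rational $\beta\in(0,1)$.
\end{theorem}

The proof is a reduction from three-dimensional matching and appears in Appendix~\ref{app:hard}. We note that \cite[Theorem~19]{BKKL} states its loss factor as $\rho$ itself. By Theorem~\ref{thm:hard}, this cannot be achieved in polynomial time for $\rho<2$ unless $\mathrm{P}=\mathrm{NP}$. We therefore read that result as the abstract of~\cite{BKKL} describes it, namely as a constant factor for constant $\rho$.

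\subsection{Utility Levels}

For $s\in\{1,\dots,2C\}$, define
\[
F_s(\cA)=\sum_{i}\min\{2|A_i|,s\},\qquad s_i=\min\{s,2C_i\},\qquad
\ell_i=\lceil s_i/2\rceil=\min\{\lceil s/2\rceil,C_i\}.
\]
The following program $\mathrm{LP}(s)$ has a variable $x_{ij}\ge0$ for each student $i$ and each $j\in D_i$.
\begin{align}
\text{maximize}\quad &\sum_i\sum_{j\in D_i}x_{ij}\notag\\
\text{subject to}\quad
&\sum_{i:\,j\in D_i}x_{ij}\le1 &&\text{for each course $j$,}\label{lp:seat}\\
&\sum_{j\in D_i:\,t\in I_j}x_{ij}\le1 &&\text{for each student $i$ and each course end time $t$,}\label{lp:time}\\
&\sum_{j\in D_i}x_{ij}\le s_i &&\text{for each student $i$.}\label{lp:cap}
\end{align}
Let $g_s$ be its optimal value rounded down to an integer. We say that $\cA$ \emph{meets level $s$} if $F_s(\cA)\ge g_s$. This condition can be tested in polynomial time.

\begin{lemma}\label{lem:levels}
An allocation that meets all levels $1,\dots,2C$ is $1/2$-Lorenz dominating.
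\end{lemma}

\begin{proof}
Let $\cA$ be such an allocation and let $\cO$ be a relaxed allocation. Keeping $\min\{|O_i|,s\}\le s_i$ courses of each $O_i$ gives an integral solution of $\mathrm{LP}(s)$. Hence
\begin{equation}\label{eq:level}
F_s(\cA)\ge\sum_i\min\{|O_i|,s\}
\end{equation}
for $s=1,\dots,2C$. With $F_0=0$, this also holds for $s=0$.

For any $v\in\mathbb R^n$ and any $s$ we have $L_k(v)\ge\sum_i\min\{v_i,s\}-(n-k)s$. To see this, bound $\min\{v_i,s\}$ by $v_i$ for the $k$ smallest entries and by $s$ for the others. Equality holds when $s$ is the $k$-th smallest entry. Now let $s\in\{0,\dots,2C\}$ be the $k$-th smallest of the numbers $|O_i|$. By~\eqref{eq:level},
\[
2L_k(\cA)\ge F_s(\cA)-(n-k)s\ge\sum_i\min\{|O_i|,s\}-(n-k)s=L_k(\cO).\qedhere
\]
\end{proof}

\subsection{Meeting One Level without Hurting Any Student}

Let $K=nm+1$. We split each course $j$ into $K$ \emph{shares}, each with interval $I_j$. Fix one total order of all shares by non-decreasing end time.

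The \emph{scan} of a set $S$ of shares is the following greedy procedure. Put $t_0=-\infty$. In step $r=1,2,\dots$, the \emph{candidates} are the shares of $S$ with start time at least $t_{r-1}$.
\begin{itemize}
\item If there are at least $K$ candidates, the first $K$ of them form the \emph{full group} $G_r$, and $t_r$ is the latest end time in $G_r$.
\item Otherwise, all candidates form the last group $G_r$, called the \emph{remainder}, and the scan stops. The remainder may be empty.
\end{itemize}
Let $q=q(S)$ be the number of full groups, so that the remainder is $G_{q+1}$. A share of $S$ that lies in no group is \emph{skipped}.

\begin{lemma}\label{lem:scan}
The scan has the following properties.
\begin{enumerate}
\item[(i)] Shares in different groups have disjoint intervals. The interval of every skipped share contains one of $t_1,\dots,t_q$.
\item[(ii)] If $S\subseteq S'$, then $q(S')\ge q(S)$, and $t_r(S')\le t_r(S)$ for all $r\le q(S)$.
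\item[(iii)] Deleting a skipped share changes no group.
\item[(iv)] If a share of $G_p$ is deleted, then no other share of $G_1\cup\dots\cup G_p$ is skipped in the new scan.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The intervals of $G_r$ lie in $(t_{r-1},t_r]$ for $r\le q$, and those of $G_{q+1}$ lie in $(t_q,\infty)$. Consider a skipped share of a course $j$, and let $r$ be the last step in which it is a candidate. Then $r\le q$. The share is not a candidate in step $r+1$, so $\st_j<t_r$. It comes after all of $G_r$ in the order, so $\en_j\ge t_r$.

(ii) We use induction on $r\le q(S)$. If $t_{r-1}(S')\le t_{r-1}(S)$, then all $K$ shares of $G_r(S)$ are candidates in step $r$ for $S'$. That step therefore forms a full group, and $t_r(S')\le t_r(S)$.

(iii) A skipped share is not among the first $K$ candidates in steps $1,\dots,q$, and it is not a candidate in step $q+1$.

(iv) Steps $1,\dots,p-1$ did not select the deleted share, so they form the same groups as before. In step $p$, the other shares of $G_p$ form an initial segment of the candidates, and there are fewer than $K$ of them. They all belong to the new $p$-th group, whether it is full or not.
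\end{proof}

We now describe Algorithm~\ref{alg:improve}. It receives a level $s$ and an allocation $\cA$ with $|A_i|\le\ell_i$ for all $i$. It computes an optimal solution $x$ of $\mathrm{LP}(s)$ and \emph{earmarks} $\lfloor Kx_{ij}\rfloor$ shares of course $j$ for student $i$. By~\eqref{lp:seat}, this can be done so that no share is earmarked twice. Earmarks never change.

Each student $i$ \emph{holds} a set $S_i$ of shares, and these sets are disjoint. Initially she holds all shares of the courses in $A_i$, together with the shares earmarked for her in courses that $\cA$ leaves unassigned. A share in $S_i$ that is not earmarked for $i$ is \emph{borrowed}. To \emph{return} a borrowed share means to pass it to the student for whom it is earmarked, or to discard it if there is no such student. We write $q_i$ and $R_i$ for the number of full groups and the remainder in the scan of the current set $S_i$. The algorithm returns borrowed shares one at a time, and then matches groups to courses.

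\begin{algorithm}[ht]
\caption{$\textsc{Improve}(\cA,s)$}\label{alg:improve}
\begin{algorithmic}[1]
\Require A level $s$ and an allocation $\cA$ with $|A_i|\le\ell_i$ for all $i$
\Ensure An allocation $\cB$ that meets level $s$, with $|B_i|\ge|A_i|$ for all $i$
\State Solve $\mathrm{LP}(s)$, earmark the shares, and initialize the sets $S_i$.
\Loop
  \State Scan every $S_i$.
  \If{some student holds a skipped borrowed share}
    \State Return that share.\label{line:skip}
  \ElsIf{some student $i$ has $|S_i|>Ks_i$}
    \State Return a borrowed share from the last group of $S_i$ that contains one.\label{line:excess}
  \Else
    \State Exit the loop.
  \EndIf
\EndLoop
\State Keep the first $\min\{q_i+1,\ell_i\}$ groups of each student $i$.
\State Join each kept group to every course that has a share in it.
\State Find a largest matching among those that cover all kept full groups.\label{line:match}
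\State \textbf{output} $\cB$, where $B_i$ is the set of courses matched to groups of $i$.
\end{algorithmic}
\end{algorithm}

The choice of the \emph{last} group in Line~\ref{line:excess} matters. Removing a share can shift all later times $t_r$. With this choice, the shift cannot cause a borrowed share to be skipped.

\begin{lemma}\label{lem:improve}
Let $s\in\{1,\dots,2C\}$ and let $\cA$ be an allocation with $|A_i|\le\ell_i$ for all $i$. Algorithm~\ref{alg:improve} runs in polynomial time and outputs an allocation $\cB$ such that:
\begin{enumerate}
\item[(a)] $|A_i|\le|B_i|\le\ell_i$ for every student $i$;
\item[(b)] $\cB$ meets level $s$;
\item[(c)] if $|B_i|<\ell_i$, then for every $r\le|A_i|$ the $r$-th course of $B_i$ ends no later than the $r$-th course of $A_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $S_i$ \emph{clean} if its scan skips no borrowed share. If $S_i$ is clean, then each skipped share is earmarked for $i$ and, by Lemma~\ref{lem:scan}(i), contains one of $q_i$ end times. By~\eqref{lp:time}, at most $K$ shares earmarked for $i$ contain any one end time. So at most $Kq_i$ shares are skipped, and
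\begin{equation}\label{eq:clean}
|S_i|\le 2Kq_i+|R_i|<K(2q_i+1)\qquad\text{whenever $S_i$ is clean.}
\end{equation}

\emph{The loop terminates.}
By~\eqref{lp:cap}, at most $Ks_i$ shares are earmarked for $i$. In Line~\ref{line:excess}, student $i$ therefore holds a borrowed share. Her set is clean at that point, so this share lies in a group and the step is well defined. A returned share is not borrowed by its recipient. Thus every return reduces the number of borrowed shares by one, and there are at most $Km$ returns.

At the end, every $S_i$ is clean and satisfies $|S_i|\le Ks_i$. Every earmarked share is initially held by some student, and none is ever discarded. Hence
\begin{equation}\label{eq:mass}
\sum_i|S_i|\ge\sum_i\sum_{j\in D_i}\lfloor Kx_{ij}\rfloor\ge Kg_s-nm>K(g_s-1).
\end{equation}

\emph{An invariant.}
Throughout the loop, every student $i$ satisfies at least one of the following conditions.
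\begin{enumerate}
\item[(I)] $q_i\ge|A_i|$, and for each $r\le|A_i|$ the time $t_r(S_i)$ is at most the end time of the $r$-th course of $A_i$.
\item[(II)] $q_i\ge\ell_i$.
\end{enumerate}
Scanning only the shares of the courses in $A_i$ produces one full group for each of these courses. So (I) holds initially, by Lemma~\ref{lem:scan}(ii). Each condition is preserved when $i$ receives a share, by Lemma~\ref{lem:scan}(ii), and when she returns a share in Line~\ref{line:skip}, by Lemma~\ref{lem:scan}(iii).

Suppose that $i$ returns a share of $G_p$ in Line~\ref{line:excess}. Before this step, all her borrowed shares lie in $G_1\cup\dots\cup G_p$. By Lemma~\ref{lem:scan}(iv), $S_i$ is still clean after the step. It also still has at least $Ks_i$ shares. Now~\eqref{eq:clean} gives $2q_i+1>s_i$. Hence $q_i\ge\lceil s_i/2\rceil=\ell_i$, and (II) holds. This proves the invariant.

\emph{The matching.}
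Let $P=\{i:q_i<\ell_i\}$ at the end of the loop. These are exactly the students whose remainders are kept. Give the edge between a kept group and a course $j$ the weight $1/K$ times the number of shares of $j$ in that group. Each course has total weight at most $1$. Each kept full group has weight exactly $1$, and each kept remainder has weight $|R_i|/K<1$. We thus have a fractional matching that saturates all kept full groups.

The fractional matchings with this property form a face of the bipartite matching polytope, and that face is integral. So the matching in Line~\ref{line:match} exists, can be found in polynomial time, and is at least as large as our fractional matching. For $i\in P$, let $y_i\in\{0,1\}$ indicate whether $R_i$ is matched. Then
\begin{equation}\label{eq:rem}
\sum_{i\in P}y_i\ge\sum_{i\in P}|R_i|/K.
\end{equation}

\emph{The three properties.}
A student only ever holds shares of courses that she desires. The sets $B_i$ are disjoint because they come from a matching, and they are conflict-free by Lemma~\ref{lem:scan}(i). Also $|B_i|\le\ell_i\le C_i$. So $\cB$ is an allocation.

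If $i\notin P$, then $|B_i|=\ell_i\ge|A_i|$. If $i\in P$, then (I) holds, so $|B_i|\ge q_i\ge|A_i|$. In this case, for $r\le|A_i|$, the $r$-th course of $B_i$ is matched to the $r$-th group of $S_i$ and ends by time $t_r(S_i)$. This proves (a) and (c).

For (b), a student $i\notin P$ satisfies $\min\{2|B_i|,s\}\ge s_i\ge|S_i|/K$. A student $i\in P$ has $|B_i|=q_i+y_i$ and $2q_i+1\le2\ell_i-1\le s$, so $\min\{2|B_i|,s\}\ge2q_i+y_i$. By~\eqref{eq:rem}, \eqref{eq:clean} and~\eqref{eq:mass},
\[
F_s(\cB)\ge\sum_{i\notin P}\frac{|S_i|}{K}+\sum_{i\in P}\Bigl(2q_i+\frac{|R_i|}{K}\Bigr)
\ge\sum_i\frac{|S_i|}{K}>g_s-1.
\]
Both $F_s(\cB)$ and $g_s$ are integers, so $F_s(\cB)\ge g_s$.
\end{proof}

\subsection{Approximating Social Welfare and Max-Min Utility Together}

Algorithm~\ref{alg:main} starts from the empty allocation and treats the levels in increasing order.

\begin{algorithm}[ht]
\caption{Level-by-Level Allocation}\label{alg:main}
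\begin{algorithmic}[1]
\Require Students $\mathcal N$, courses $\mathcal M$, desired sets $D_i$, caps $C_i$
\Ensure A $1/2$-Lorenz dominating allocation
\State $\cA\gets(\emptyset,\dots,\emptyset)$
\For{$s=1,\dots,2C$}
  \State $\cA\gets\textsc{Improve}(\cA,s)$
\EndFor
\State \textbf{output} $\cA$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main theorem]\label{thm:main}
For binary utilities, unit credits, arbitrary caps and arbitrary durations, Algorithm~\ref{alg:main} computes in deterministic polynomial time an allocation $\cA$ such that
\[
L_k(\cA)\ge\tfrac12L_k(\cO)\qquad\text{for every $k\in\{1,\dots,n\}$ and every relaxed allocation $\cO$.}
\]
In particular, $\cA$ is a $1/2$-approximation for both CAUTC-SW and CAUTC-SC.
\end{theorem}

\begin{proof}
The bounds $\ell_i$ are non-decreasing in $s$. By Lemma~\ref{lem:improve}(a), the output of each call is therefore a valid input to the next. After the call for $s$, the allocation meets level $s$. No later call reduces any $|A_i|$, so $F_s(\cA)$ does not decrease afterwards. The final allocation thus meets all levels, and Lemma~\ref{lem:levels} applies. There are $2C\le2m$ calls, each taking polynomial time.
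\end{proof}

The \emph{$p$-mean} of $v\in\mathbb R_{\ge0}^n$ is $(\frac1n\sum_iv_i^p)^{1/p}$, with the usual limiting conventions. The case $p=0$ is the geometric mean, or Nash welfare, and the case $p=-\infty$ is the minimum.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, its allocation is a $1/2$-approximation for the $p$-mean of the utilities, simultaneously for all $p\in[-\infty,1]$.
\end{corollary}

\begin{proof}
We use a standard fact on weak majorization \cite[Chapter~3]{MOA}. If $a,b\in\mathbb R_{\ge0}^n$ satisfy $L_k(a)\ge L_k(b)$ for all $k$, then $f(a)\ge f(b)$ for every symmetric, concave, non-decreasing function $f$ on $\mathbb R_{\ge0}^n$. Each $p$-mean with $p\le1$ is such a function, and it is homogeneous of degree one. Apply the fact with $a_i=|A_i|$ and $b_i=|O_i|/2$, where $\cO$ maximizes the $p$-mean.
\end{proof}

Comparing against relaxed allocations also lets us handle moderately unequal credits, such as a mix of three-credit and four-credit courses.

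\begin{corollary}\label{cor:credits}
Suppose that utilities are binary, that all course credits lie in $[\gamma,3\gamma/2]$ for some $\gamma>0$, and that student $i$ may take at most $\Gamma_i$ credits. One can compute in polynomial time a feasible assignment $\cA$ with $L_k(\cA)\ge\frac12L_k(\cO)$ for every $k$ and every feasible assignment $\cO$.
\end{corollary}

\begin{proof}
Remove from $D_i$ all courses worth more than $\Gamma_i$ credits, and put $C_i=\max\{1,\lfloor2\Gamma_i/(3\gamma)\rfloor\}$. Any set of at most $C_i$ courses of $D_i$ respects the limit $\Gamma_i$. Conversely, a set that respects this limit has size at most $\Gamma_i/\gamma<\frac32(C_i+1)\le2C_i+1$, and hence at most $2C_i$. Apply Theorem~\ref{thm:main} with the caps $C_i$.
\end{proof}

\subsection{Guaranteeing Envy-Freeness as Well}\label{sec:envy}

Given an allocation $\cA$, let $X_i$ be the set of courses that are unassigned or belong to a student with at least $|A_i|+2$ courses. Student $i$ has a \emph{complaint} if $|A_i|<C_i$ and $D_i\cap X_i$ contains a conflict-free set of more than $|A_i|$ courses. Complaints can be detected by the earliest-end-time greedy algorithm.

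\begin{lemma}\label{lem:swap}
If student $i$ has a complaint, then there is a course $j\in D_i\cap X_i$ that overlaps at most one course of $A_i$. If it overlaps a course $j'\in A_i$, then $\en_{j'}>\en_j$.
\end{lemma}

\begin{proof}
Let $Z\subseteq D_i\cap X_i$ be conflict-free with $|Z|>|A_i|$. Each end time of a course of $A_i$ lies in at most one interval of $Z$. So the interval of some $j\in Z$ contains none of these end times. If $j'\in A_i$ overlaps $j$, then $\st_{j'}<\en_j<\en_{j'}$. Every such $j'$ contains the time $\en_j$, so there is at most one.
\end{proof}

Algorithm~\ref{alg:envy} answers complaints by the exchange of Lemma~\ref{lem:swap}. An exchange may violate a level, and the algorithm restores that level with \textsc{Improve}. Lemma~\ref{lem:improve}(c) ensures that the two kinds of steps cannot cycle.

\begin{algorithm}[ht]
\caption{Allocation with Envy Guarantees}\label{alg:envy}
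\begin{algorithmic}[1]
\State $\cA\gets(\emptyset,\dots,\emptyset)$
\Loop
  \If{some student $i$ has a complaint}
    \State Move the course $j$ of Lemma~\ref{lem:swap} to $A_i$, and unassign $j'$ if it exists.\label{line:swap}
  \ElsIf{$\cA$ does not meet some level $s\in\{1,\dots,2C\}$}
    \State Obtain $\cA'$ by keeping $\min\{|A_i|,\lceil s/2\rceil\}$ courses of each $A_i$.\label{line:trunc}
    \State $\cA\gets\textsc{Improve}(\cA',s)$\label{line:repair}
  \Else
    \State \textbf{output} $\cA$ and stop.
  \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:envy}
For binary utilities, unit credits, arbitrary caps and arbitrary durations, there is a $1/2$-Lorenz dominating allocation in which no student has a complaint. Such an allocation is EFX and EF1-CC. Algorithm~\ref{alg:envy} finds one in at most $(nm^2+n+1)^C$ iterations, each taking polynomial time. The algorithm is therefore polynomial when the largest cap $C$ is constant.
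\end{theorem}

\begin{proof}
If the algorithm stops, then no student has a complaint, and the output is $1/2$-Lorenz dominating by Lemma~\ref{lem:levels}. Consider a student $i$ with $|A_i|<C_i$ and no complaint. Every conflict-free set of unassigned courses in $D_i$ has size at most $|A_i|$. If $|A_{i'}|\ge|A_i|+2$, then $|D_i\cap A_{i'}|\le|A_i|$. If $|A_{i'}|\le|A_i|+1$, then removing any course from $A_{i'}$ leaves at most $|A_i|$ courses. This gives EFX and EF1-CC.

To bound the number of iterations, let $e(j)\in\{1,\dots,m\}$ be the rank of $\en_j$ among the distinct end times. For $r=0,\dots,C-1$, put
\[
\Phi_r=\sum_{i:\ |A_i|=r<C_i}\Bigl(1+\sum_{j\in A_i}e(j)\Bigr).
\]
Each $\Phi_r$ is an integer between $0$ and $n(m^2+1)$. It suffices to show that every iteration except the last decreases $(\Phi_0,\dots,\Phi_{C-1})$ lexicographically.

Consider Line~\ref{line:swap}, and let $r=|A_i|$ before the step. The previous owner of $j$, if there is one, keeps at least $r+1$ courses. She contributes to none of $\Phi_0,\dots,\Phi_r$, either before or after the step. Student $i$ either gains a course or replaces a course by one that ends earlier. So $\Phi_r$ decreases, and $\Phi_0,\dots,\Phi_{r-1}$ are unchanged.

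Now consider Lines~\ref{line:trunc}--\ref{line:repair}. Let $\cA$ and $\cB$ be the allocations before and after them, and put $h=\lceil s/2\rceil$. By Lemma~\ref{lem:improve}(a),
\[
\min\{|A_i|,h\}\le|B_i|\le h\qquad\text{for every $i$.}
\]
Since $F_s(\cB)\ge g_s>F_s(\cA)$, some student has $|B_i|>|A_i|$. Let $r$ be the least value of $|A_i|$ among such students, and note that $r<h$. There are three kinds of students.
\begin{itemize}
\item If $|A_i|>r$, then $|B_i|>r$. This student contributes to none of $\Phi_0,\dots,\Phi_r$, before or after the step.
\item If $|B_i|=|A_i|\le r$, then $A_i'=A_i$. Either the student is at her cap and contributes nothing, or $|B_i|<\min\{h,C_i\}=\ell_i$. In the second case her term does not increase, by Lemma~\ref{lem:improve}(c).
\item Every other student has $r=|A_i|<|B_i|\le C_i$, and her positive term disappears from $\Phi_r$. There is at least one such student.
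\end{itemize}
Thus none of $\Phi_0,\dots,\Phi_{r-1}$ increases, and $\Phi_r$ decreases.
\end{proof}

\section{Conclusions and Future Work}

For binary utilities and unit credits, one polynomial-time computable allocation achieves half of the optimum for the $k$ worst-off students, for every $k$. Unless $\mathrm{P}=\mathrm{NP}$, this factor cannot be improved even for $k=1$ and equal durations.

Three questions remain. First, can the envy guarantees of Theorem~\ref{thm:envy} be added in polynomial time when the caps are unbounded? Second, Theorem~\ref{thm:hard} does not cover $k=n$. Can the factor $1/2$ for max-min utility be combined with a factor above $1/2$, ideally $1-1/e$ or more, for total utility? Third, what are the best factors for arbitrary course credits, or for courses that meet several times a week?

\appendix

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\begin{proof}
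An instance of three-dimensional matching consists of disjoint sets $V_0,V_1,V_2$ of size $\nu$ and triples $E_1,\dots,E_T$, each containing one element of each set. It is NP-complete to decide whether some $\nu$ of the triples partition $V_0\cup V_1\cup V_2$~\cite{Karp}. We may assume $T\ge\nu\ge1$. We call the subscripts $0,1,2$ \emph{colors} and read them modulo $3$.

For each index $h\in\{1,\dots,T\}$ and each color $c$, create an \emph{early} course $a_{h,c}$ with interval $(h,h+T]$ and a \emph{late} course $b_{h,c}$ with interval $(h+T,h+2T]$. All durations equal $T$. All early courses contain time $T+1$, and all late courses contain time $2T+1$. An early course of index $h$ and a late course of index $h'$ are disjoint exactly when $h\le h'$.

There are $3T$ students, each with cap $2$.
\begin{itemize}
\item Each $v\in V_c$ is an \emph{element student} of color $c$. She desires $a_{h,c}$ and $b_{h,c}$ for every $h$ with $v\in E_h$.
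\item For each color $c$ there are $T-\nu$ \emph{fillers}. They desire $a_{h,c}$ and $b_{h,c-1}$ for every $h$.
\end{itemize}
We claim that every student can receive two courses if and only if a partition into triples exists.

Suppose that a partition exists. If $E_h$ belongs to it, give $a_{h,c}$ and $b_{h,c}$ to the element of $E_h$ of color $c$, for each $c$. For each of the other $T-\nu$ indices $h$ and each $c$, give $a_{h,c}$ and $b_{h,c-1}$ to a new filler of color $c$. Every student receives two disjoint desired courses, and no course is used twice.

Conversely, suppose that every student receives two courses. Each then has one early and one late course, and all $6T$ courses are assigned. The early index of each student is at most her late index. The early and late indices have the same sum over all students, so they are equal for every student. Call this common value her index.

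Fix $h$. Let $e_c$ and $f_c$ count the element students and the fillers of color $c$ whose index is $h$. Since $a_{h,c}$ and $b_{h,c}$ are each assigned exactly once,
\[
e_c+f_c=1\qquad\text{and}\qquad e_c+f_{c+1}=1\qquad\text{for each color $c$.}
\]
It follows that $f_0=f_1=f_2$ and $e_0=e_1=e_2\in\{0,1\}$. So the set of element students of index $h$ is either empty or equal to $E_h$. Every element student has exactly one index, so the nonempty sets form a partition into triples. This proves the claim.

The optimal max-min value is therefore $2$ if a partition exists, and at most $1$ otherwise. An algorithm with factor greater than $1/2$ must find an allocation of value $2$ in the first case, so it decides three-dimensional matching.

Finally, fix $\beta\in(0,1)$, and put $n=\lceil3T/(1-\beta)\rceil$ and $k=\lceil\beta n\rceil$. Then $n-k+1\ge3T$. Add $k-1$ students who desire nothing. Add $n-k+1-3T$ further students, each desiring two new disjoint courses of duration $T$ that nobody else desires. Give all new students cap $2$. In every allocation, $L_k$ equals the minimum utility among the students other than the $k-1$ who were added with no desired course. Its optimum is again $2$ if a partition exists, and at most $1$ otherwise.
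\end{proof}

\end{document}
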